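# Technical Report: The Price of Scheduling Communication Cycles Without Foresight in Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much tracking accuracy agents lose when they divide a fixed budget of communication cycles among time-varying objectives without knowing how far future minimizers will move. The benchmark is the optimal allocation of Behrendt and Hale, which uses that knowledge. We assume that each cycle contracts the error by a fixed factor $q$, that drift bounds lie in $[1,R]$ and are revealed one objective at a time, and that the horizon and budget exceed a polylogarithmic threshold. For large $R$, and up to powers of $\ln R$, the best competitive ratio is $R^{1/e}$ when the budget allows a constant number of cycles per objective. It is $R^{1/4}$ with at most $R^{-1/2}$ cycles per objective, and $R^{1/2}$ with at least $\log_{1/q}R$. One deterministic scheduling law attains these ratios, and the lower bounds allow randomization. In the first regime we also find the exponent when the budget is enlarged by any fixed factor. In that regime, a polynomial loss persists on long paths for every update law that uses one exchange between neighbors per scheduled cycle.

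## I. Introduction

Robot teams and power networks must often follow the solution of an optimization problem that changes while they solve it. Their agents compute and communicate at irregular times, and limited energy can cap the total number of these operations.

Behrendt and Hale [1] analyzed totally asynchronous gradient descent in this setting. Under block diagonal dominance, they bounded tracking error in terms of *communication cycles*, in each of which every agent updates its block and delivers it to the agents that need it. They then divided a budget of $K$ cycles among the objectives so as to minimize the sum of the error bounds [1, Problem 2 and Theorem 4].

That allocation depends on the drift bound of every future objective, although unpredictable changes are a premise of the model in [1]. This paper asks how closely the allocation can be approached by a *causal* scheduler, which learns each drift bound only when the corresponding objective arrives.

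The loss turns out to be a power of $R$, the ratio between the largest and smallest possible drift bounds. Errors decay exponentially in the number of cycles, so misplacing a constant fraction of the budget can cost a polynomial factor. We compute the exponent mainly through one integral equation, whose solutions yield both a guarantee for a scheduler and a drift sequence that defeats all schedulers.

**Summary of Contributions:** The following results hold for fixed $q$, large $R$, and a horizon $T$ and budget $K$ above the threshold in Assumption 2. Exponents are stated up to powers of $\ln R$.

- We give a deterministic causal scheduler that, when suitably tuned, is within a factor $O(\ln^2R)$ of the best randomized one with the same budget $K$ (Theorem 1).
- We show that the optimal competitive ratio always lies between $R^{1/4}$ and $R^{1/2}$, and that it is $R^{1/e}$ when $K=\Theta(T)$. We find the exponent whenever $K=O(T)$ or $K\ge (T+1)\log_{1/q}R$ (Theorem 2).
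- For $K=\Theta(T)$, giving the causal scheduler $\alpha K$ cycles changes the exponent to $1/\nu(\alpha)$, where $\nu$ is the renewal function of the uniform distribution. No fixed $\alpha$ removes the polynomial loss (Theorem 3).
- For $K=\Theta(T)$, replacing gradient descent does not remove the loss either. This holds on a path of $K+3$ agents with unlimited computation and message sizes, provided that cycles are single exchanges scheduled from the drift bounds (Theorem 4).

**Related Work** Bernstein and Dall'Anese [2] bound asynchronous tracking error under bounded delays. Madden, Becker, and Dall'Anese [3] prove tracking lower bounds with one gradient evaluation per objective. Neither work moves a budget between objectives. Musavi, Chuy, Ornik, and Hale [4] allocate an iteration budget online in a prediction-correction method and compare the result with uniform allocation. We know of no earlier competitive analysis of [1, Problem 2].

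The closest techniques come from online algorithms. Keeping a fixed ratio to the offline optimum of the input seen so far is the CR-Pursuit principle of Lin et al. [5], whose ratios for revenue maximization are logarithmic in the range of the inputs. Mo et al. [6] apply it to peak shaving with storage (see also [7]). They pad the observed input with its smallest possible continuation, prove pursuit optimal, and compute the optimal ratio by linear-fractional programming. We borrow both pursuit and padding. After taking logarithms, our problem with isolated bursts of drift resembles theirs. In general, however, our errors carry over between objectives, and we obtain the exponents in closed form.

The offline problem has the form of scalar Gaussian sequential rate-distortion with known source variances [8], [9]. Our fixed-price rule is the variance recursion of a Kalman filter. The proof of Theorem 4 uses the tridiagonal quadratics and one-hop-per-round argument familiar from [11], [12].

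Section II formulates the problem and Section III presents the scheduler. Section IV computes competitive ratios, and Section V treats larger budgets and other update laws. Section VI gives examples and Section VII concludes.

## II. Problem Formulation

Agents minimize $f(\cdot,t)$ for $t\in\{0,\dots,T\}$, and we set $n=T+1$. Let $\hat u^t$ be the minimizer at time $t$. Let $s_0$ bound the initial error, and let $s_t\ge\|\hat u^t-\hat u^{t-1}\|_2$ for $t\ge1$. In the notation of [1], these are $D_0$ and $\sigma_{t-1}$.

**Assumption 1.** Each cycle contracts the error bound by the same factor $q\in(0,1)$, and $s\in[1,R]^n$.

The lower limit $1$ fixes the units. Corollary 1 below treats drift bounds that may vanish.

Suppose that $c(t)$ cycles are completed for objective $t$. We call $x_t=c(t)\ln(1/q)$ the *effort*, so a budget of $K$ cycles is a total effort of $A=K\ln(1/q)$. The error bound of [1, Theorem 2] is
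$$E_t=e^{-x_t}(E_{t-1}+s_t),\qquad E_{-1}=0,$$
and the cost in [1, Problem 2] is
$$J(x,s)=\sum_{t=0}^TE_t=\sum_{0\le r\le t\le T}s_r\,e^{-(x_r+\cdots+x_t)}.\tag{1}$$
The *clairvoyant optimum* is
$$J^*(s)=\min\Big\{J(x,s):x\ge0,\ \sum_tx_t\le A\Big\}.$$
It is nondecreasing and positively homogeneous in $s$. With $J_0=J^*(\mathbf 1)$, we therefore have $J_0\le J^*(s)\le RJ_0$.

A *causal scheduler* knows $n$, $A$, and $R$, and chooses $x_t\ge0$ as a function of $s_0,\dots,s_t$ and a random seed.

**Problem 1.** Fix $\alpha\ge1$. A causal scheduler with budget $\alpha A$ is *$\rho$-competitive* if, for every $s\in[1,R]^n$,
$$\mathbb E\sum_tx_t\le\alpha A\quad\text{and}\quad\mathbb E\,J(x,s)\le\rho J^*(s).$$
Find the infimum $\rho^*_\alpha$ of the attainable ratios $\rho$.

**Remark 1.** As in [1, Theorem 4], cycle counts may be real. Rounding the cumulative counts down gives an integer schedule and preserves causality and the budget. It removes less than one cycle from any interval, so by (1) it multiplies $J$ by at most $1/q$. Integrality thus affects the ratios only by this factor.

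We write
$$\ell=\ln R,\qquad m=\min\{n,A\},\qquad \tau=\frac nm,\qquad b=\min\Big\{\frac12,\frac{\ln\tau}{\ell}\Big\}.$$
The parameter $b$ measures scarcity. It is $0$ when $A\ge n$ and $1/2$ when $A\le n/\sqrt R$.

**Assumption 2.** We have $m\ge\ell^2\ln(nR)$, and $R$ exceeds a sufficiently large constant depending only on $\alpha$.

Both assumptions are in force throughout. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\alpha$ and may change between occurrences. We write $y_+=\max\{y,0\}$ and
$$s^{[t]}=(s_0,\dots,s_t,1,\dots,1),\qquad s^{[-1]}=\mathbf 1.$$
A causal scheduler behaves identically on $s$ and $s^{[t]}$ through time $t$.

**Lemma 1.** We have $e^{-2}n\tau e^{-A/n}\le J_0\le n\tau$. Moreover, every $s\in[1,R]^n$ satisfies
$$\sum_ts_t\le3AR+\sqrt{3ARJ^*(s)}.$$

*Proof:* See Appendix A. ∎

## III. Causal Scheduling Law

We first study a rule that assigns a fixed price to effort. The scheduler then raises this price as drift is observed.

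### A. Scheduling at a Fixed Price

Fix an interval $I$ of times and a price $\mu>0$. Starting from $p=0$ just before $I$, define for $t\in I$
$$\xi_t=\ln\Big(1+\frac{p_{t-1}+s_t}{\mu}\Big),\qquad p_t=e^{-\xi_t}(p_{t-1}+s_t)=\mu(1-e^{-\xi_t}).\tag{2}$$
In particular, $p_t\le\mu\min\{1,\xi_t\}$. We call $\Psi_I(\mu;s)=\sum_{t\in I}\xi_t$ the *demand* of $I$.

**Lemma 2.** Demand has the following properties.

(a) It is a nondecreasing function of the ratios $s_t/\mu$, and it is convex in $\ln\mu$.

(b) For every schedule $x$ with errors $E_t$,
$$\Psi_I(\mu;s)\le\sum_{t\in I}(x_t+E_t/\mu).$$

(c) $\Psi_I(\mu;s)\le\big(|I|\sum_{t\in I}s_t/\mu\big)^{1/2}$ and $\Psi_I(\mu;s)\le|I|\ln(2+R/\mu)$.

*Proof:* (a) Start from $(X,Q)=(0,1)$ and put
$$X_t=X_{t-1}+(s_t/\mu)Q_{t-1},\qquad Q_t=Q_{t-1}+X_t.$$
Induction gives $p_t/\mu=X_t/Q_t$ and $e^{\xi_t}=Q_t/Q_{t-1}$. Thus $\Psi_I=\ln Q_{\max I}$ is the logarithm of a polynomial with nonnegative coefficients in the ratios $s_t/\mu$. Both claims follow, the second from convexity of log-sum-exp.

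(b) Let $V_t=(\ln(p_t/E_t))_+$, with $V=0$ just before $I$. Then $p_{t-1}+s_t\le e^{V_{t-1}+x_t}E_t$. If $p_t\ge E_t$, then
$$\xi_t+V_t=\ln\frac{p_{t-1}+s_t}{E_t}\le V_{t-1}+x_t.$$
Otherwise $V_t=0$ and
$$\xi_t\le\ln\big(1+e^{V_{t-1}+x_t}E_t/\mu\big)\le V_{t-1}+x_t+E_t/\mu.$$
Summing over $I$ proves the claim.

(c) With $\xi=0$ just before $I$, equation (2) gives $e^{\xi_t}+e^{-\xi_{t-1}}-2=s_t/\mu$. Hence
$$\sum_{t\in I}\xi_t^2\le\sum_{t\in I}(2\cosh\xi_t-2)\le\sum_{t\in I}s_t/\mu,$$
and Cauchy–Schwarz gives the first bound. The second follows from $p_{t-1}\le\mu$. ∎

**Remark 2.** By (b), rule (2) minimizes the Lagrangian cost $J+\mu\sum_tx_t$ to within a factor of $2$, much like the balancing rule for TCP acknowledgment [10]. The polynomial losses below therefore come from having a fixed budget whose multiplier is unknown.

### B. Formal Algorithm Statement

Define $\mu(w)=R^wJ_0/m$ and $w_j=j/\ell$.

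> **Algorithm 1: Causal Cycle Scheduling**
>
> **Input:** a parameter $\rho\ge1$.
>
> For $t=0,\dots,T$:
> 1. Observe $s_t$ and compute $j(t)=\lfloor\ln(J^*(s^{[t]})/J_0)\rfloor$.
> 2. If $t=0$ or $j(t)>j(t-1)$, start a new phase and reset $p_{t-1}$ to $0$.
> 3. Compute $\xi_t$ and $p_t$ from (2) at the price $\rho\mu(w_{j(t)})$.
> 4. Set $x_t=\xi_t+\ln(nR)$ if a phase starts at $t$, and $x_t=\xi_t$ otherwise.

Step 1 is a convex program. The phases $I_j=\{t:j(t)=j\}$ are intervals, and there are at most $\ell+1$ of them. For $t\in I_j$ we have $w_j\in[0,1]$ and
$$m\mu(w_j)\le J^*(s^{[t]})\le e\,m\mu(w_j).\tag{3}$$
Put
$$\Gamma_s(\rho)=\sum_j\Psi_{I_j}(\rho\mu(w_j);s),\qquad\Delta=\min\{A/\ell,n\}\ge m/\ell.$$
The phases do not depend on $\rho$, so $\Gamma_s$ is nonincreasing and convex in $\ln\rho$. The next lemma shows that it suffices to meet the budget approximately.

**Lemma 3.** Let $\rho\ge1$, and let $k\ge0$ be a constant depending only on $\alpha$. Suppose that $\Gamma_s(\rho)\le\alpha A+k\Delta$ for every $s$. Then Algorithm 1 with parameter $\rho'=e^{8(k+2)}\rho$ has budget $\alpha A$ and is $\alpha\rho'$-competitive.

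*Proof:* We first show that
$$\Gamma_s(R^2)\le A-\ell\Delta/4.\tag{4}$$
By Lemma 1, every price $\mu$ in this sum satisfies $R/\mu\le Ce^{A/n-\ell}/\tau^2$. If $A\le n\ell/2$, then $\ell\Delta=A$, and the first bound in Lemma 2(c) gives $\Gamma_s(R^2)\le CmR^{-1/4}\le A/2$. Otherwise the second bound gives $\Gamma_s(R^2)\le A-n\ell/2+Cn\le A-n\ell/4$. Both cases imply (4).

Let $\eta=4(k+2)/\ell\le1$. Since $\rho'\ge\rho^{1-\eta}R^{2\eta}$, convexity gives
$$\Gamma_s(\rho')\le(1-\eta)(\alpha A+k\Delta)+\eta(A-\ell\Delta/4)\le\alpha A-2\Delta.$$
The extra effort in step 4 is at most $(\ell+1)\ln(nR)\le2\Delta$, so the budget is respected.

We always have $E_{t-1}+s_t\le nR$. The extra effort therefore ensures $E_t\le p_t$ at the start of each phase, and this inequality persists through the phase. By (3), all prices are at most $\rho'J^*(s)/m$. Thus
$$J(x,s)\le\frac{\rho'J^*(s)}m\sum_t\min\{1,\xi_t\}\le\frac{\rho'J^*(s)}m\min\{n,\alpha A\}\le\alpha\rho'J^*(s).\quad∎$$

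## IV. Competitive Ratio Results

We first show that Algorithm 1 is nearly optimal, and then compute its ratio.

**Theorem 1 (Near-Optimality).** Let Assumptions 1 and 2 hold. Suppose that some causal scheduler with budget $\alpha A$ is $\rho$-competitive, where $\rho\ge1$. Then Algorithm 1, with a suitable parameter, has budget $\alpha A$ and is $C\ell^2\rho$-competitive.

*Proof:* Run the given scheduler on $s$, and let $t=\max I_j$. Its guarantee on $s^{[t]}$ and (3) give $\mathbb E\sum_{r\in I_j}E_r\le e\rho m\mu(w_j)$. By Lemma 2(b),
$$\Psi_{I_j}(\ell^2\rho\mu(w_j);s)\le\mathbb E\sum_{r\in I_j}x_r+em/\ell^2.$$
Summing over phases gives $\Gamma_s(\ell^2\rho)\le\alpha A+6\Delta$, and Lemma 3 applies. ∎

The exponent is governed by the following object. Put
$$Z(w)=\max\Big\{1-b,\frac{1+w}2\Big\}.$$

**Definition 1 (Profile).** A *profile with exponent $\theta>0$* is a continuous nondecreasing function $\varphi:[0,\alpha]\to[0,1]$ with $\varphi(0)=0$, extended by $+\infty$ to the right of $\alpha$, such that
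$$\int_v^{v+1}\min\{\varphi(r),Z(\varphi(v))\}\,dr=\varphi(v)+\theta\qquad\text{for all }v\in[0,\alpha].\tag{5}$$

Taking $v=\alpha$ gives $Z(\varphi(\alpha))=\varphi(\alpha)+\theta$. In particular, $\theta\le1$.

**Proposition 1.** With suitable parameters, Algorithm 1 attains the following bounds.

(i) $\rho_1^*\le C\ell R^{1/2}$.

(ii) If a profile with exponent $\theta$ exists, then $\rho_\alpha^*\le C\ell^4e^{A/n}R^\theta$.

*Proof:* Fix $s$ and $\Lambda\ge\ell$. The functions $F_j(w)=\Psi_{I_j}(\Lambda\mu(w);s)$ are nonnegative, nonincreasing, and convex. We claim that for every $w\ge0$,
$$\sum_{j:\,w_j\le w}F_j(w)+\sum_{j:\,w_j>w}F_j(w+1)\le A+e\Delta.\tag{6}$$
Let $t$ be the last time with $w_{j(t)}\le w$, or $t=-1$ if there is none. Then $J^*(s^{[t]})\le em\mu(w)$. Apply Lemma 2(b), on each phase, to an optimal schedule for $s^{[t]}$. This gives
$$\sum_j\Psi_{I_j}(\Lambda\mu(w);s^{[t]})\le A+em/\Lambda\le A+e\Delta.$$
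On phases with $w_j\le w$ we have $s^{[t]}=s$, and on the others $s^{[t]}=\mathbf 1\ge s/R$. Lemma 2(a) now yields (6).

(i) Take $\Lambda=\ell$ and integrate (6) over $w\in[0,1]$. The argument of $F_j$ has mean $w_j+1/2$. By Jensen's inequality,
$$\Gamma_s(\ell R^{1/2})=\sum_jF_j(w_j+1/2)\le A+e\Delta,$$
and Lemma 3 applies.

(ii) Take $\Lambda=\ell^4e^{A/n}$. Each phase satisfies
$$\sum_{t\in I_j}s_t\le6nR^{Z(w_j)}.$$
For $A\ge n$ this is immediate, because $Z(w_j)=1$. For $A\le n$, apply Lemma 1 to $s^{[\max I_j]}$ and use (3) and $A=n/\tau$. The sum is at most $3nR/\tau+3nR^{(1+w_j)/2}$, and $R/\tau\le R^{1-b}$.

Lemma 2(c) and the lower bound on $J_0$ now give $F_j(Z(w_j))\le Cm/\ell^2$. Hence
$$\sum_jF_j(Z(w_j))\le C\Delta.\tag{7}$$

If $w_j>\varphi(\alpha)$, then $Z(w_j)\le w_j+\theta$, because $Z(w)-w$ is decreasing. In this case $F_j(w_j+\theta)\le F_j(Z(w_j))$.

Otherwise $w_j=\varphi(v)$ for some $v\in[0,\alpha]$. By (5) and Jensen's inequality,
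$$F_j(w_j+\theta)\le\int_v^{v+1}F_j\big(\min\{\varphi(r),Z(w_j)\}\big)\,dr\le\int_v^\alpha F_j(\varphi(r))\,dr+F_j(Z(w_j)).$$
In the last integral we have $w_j\le\varphi(r)$. Summing over $j$ and using (6) and (7) gives
$$\Gamma_s(\Lambda R^\theta)\le\alpha(A+e\Delta)+C\Delta.$$
Lemma 3 completes the proof. ∎

The lower bounds exploit the fact that a scheduler must be competitive on every padded prefix. The next lemma combines those requirements.

**Lemma 4.** Let $0<g_1\le\dots\le g_M\le Rg_1$ and $Y_i>0$. Suppose that numbers $G_i$ and $y_i$ satisfy $\sum_iy_i\le\alpha A$ and, for every $i$,
$$G_i\ge Y_ie^{-y_i},\qquad\sum_{k\le i}G_k\le\rho g_i.$$
Then
$$\rho\ge\frac M{1+\ell}\exp\Big(\frac1M\Big[\sum_{i=1}^M\ln\frac{Y_i}{g_i}-\alpha A\Big]\Big).$$

*Proof:* Summation by parts gives
$$\sum_i\frac{G_i}{g_i}\le\rho+\rho\sum_{i<M}\Big(1-\frac{g_i}{g_{i+1}}\Big)\le\rho(1+\ell).$$
Apply the arithmetic-geometric mean inequality to the left side. ∎

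**Proposition 2.** Suppose that a profile with exponent $\theta$ exists, that $\ell\ge96/\theta^2$, and that $A\le\theta^2n\ell/12$. Then
$$\rho^*_\alpha\ge\frac{R^\theta}{40\,\ell(1+\ell)}.$$

*Proof:* We turn the profile into a sequence of bursts of drift.

*Step 1: burst sizes.* Put $z(v)=\min\{\varphi(v+1),Z(\varphi(v))\}\le1$. In (5), the integrand equals $\min\{\varphi(r),z(v)\}$. Also, $\varphi(r)\ge z(v)$ for $r\ge v+1$. Therefore
$$z(v)-\varphi(v)-\theta=\int_v^\alpha(z(v)-\varphi(r))_+\,dr\ge0.\tag{8}$$
Let $P=A/\ell$, so that $P\ge\ell$. Starting from $L_0=0$, define
$$v_i=\min\{v\in[0,\alpha]:L_{i-1}(v)\le P\},\qquad\varphi_i=\varphi(v_i),\qquad z_i=z(v_i),$$
$$L_i(v)=\sum_{k\le i}(z_k-\varphi(v))_+.$$
Stop when the set defining the next $v_i$ is empty. The $v_i$ are nondecreasing, $v_1=0$, and
$$L_i(v_i)\le P+1.\tag{9}$$

Divide $[0,1]$ into at most $3/\theta$ intervals of length at most $\theta/2$. If $k\le i$ and $\varphi_k,\varphi_i$ lie in the same interval, then $z_k-\varphi_i\ge\theta/2$ by (8). By (9), each interval receives at most $4P/\theta$ indices. The construction therefore stops after $M$ terms, where
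$$P<L_M(\alpha)\le M\le12P/\theta^2\le n.$$

Given $r\in[0,\alpha]$, the last index $i$ with $v_i\le r$ satisfies $L_i(r)>P$. Summing (8) thus gives
$$\sum_{i=1}^M(z_i-\varphi_i-\theta)=\int_0^\alpha\sum_{i:\,v_i\le r}(z_i-\varphi(r))_+\,dr\ge\alpha P.\tag{10}$$

*Step 2: the drift sequence.* Let $W_1,\dots,W_M$ be consecutive windows of length $h=\lfloor n/M\rfloor\ge n/(2M)$. Put
$$B_i=\tau R^{z_i},\qquad d_i=\lceil B_i/R\rceil.$$
Burst $i$ occupies the first $d_i$ steps of $W_i$, with $s_t=B_i/d_i\in[1,R]$ at each of them. All other $s_t$ equal $1$.

If $A\le n$, then $h\ge\theta^2\ell\tau/24\ge4\tau$ and $d_i\le2\tau$. If $A\ge n$, then $\tau=d_i=1$. In both cases $M\tau\le n$, and at least $h/2$ steps of $W_i$ lie at or after the last step of its burst.

*Step 3: clairvoyant costs.* Fix $i$ and consider $s^{[\max W_i]}$. Spend effort $P/n$ at every step. For each $k\le i$, spend a further $(\ell-2)(z_k-\varphi_i)_+$ at the last step of burst $k$. By (9), the total is at most $P+(\ell-2)(P+1)\le A$.

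Under the uniform effort alone, one unit of drift contributes at most $1/(e^{P/n}-1)\le\ell\tau$ to (1). The unit drifts therefore contribute at most $n\ell\tau$. From its last step onward, burst $k$ contributes at most
$$\ell\tau B_ke^{-(\ell-2)(z_k-\varphi_i)_+}\le e^2\ell\tau^2R^{\varphi_i}.$$

Before its last step, burst $k$ contributes at most $B_k(d_k-1)$, which is zero if $d_k=1$. If $d_k>1$, then $z_k\le(1+\varphi_k)/2$. Indeed, for $b=1/2$ this is the inequality $z_k\le Z(\varphi_k)$. For $b<1/2$ it follows from the same inequality, because $B_k>R$ means $z_k>1-b$. So when $d_k>1$,
$$B_k(d_k-1)\le B_k^2/R\le\tau^2R^{\varphi_i}.$$
Adding these contributions and using $M\tau\le n$ gives
$$J^*(s^{[\max W_i]})\le g_i:=10\,\ell n\tau R^{\varphi_i}.\tag{11}$$

*Step 4: causal costs.* Run a $\rho$-competitive scheduler on $s$. Let $G_i$ and $y_i$ be its expected cost and expected effort in $W_i$. Causality and (11) give $\sum_{k\le i}G_k\le\rho g_i$. Equation (1) and Jensen's inequality give $G_i\ge Y_ie^{-y_i}$ with $Y_i=hB_i/2$.

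Now $Y_i/g_i=hR^{z_i-\varphi_i}/(20\ell n)$, and (10) says that $\ell\sum_i(z_i-\varphi_i)-\alpha A\ge M\theta\ell$. Lemma 4 and $Mh\ge n/2$ give the result. ∎

It remains to solve (5). For $y\ge0$, let $\nu(y)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $y$. Put $\nu(y)=0$ for $y<0$. Conditioning on the first variable gives the classical renewal equation
$$\nu(y)=1+\int_{y-1}^y\nu(r)\,dr\qquad(y\ge0).\tag{12}$$
The function $\nu$ is continuous and nondecreasing on $[0,\infty)$, and it equals $e^y$ on $[0,1]$. Wald's identity gives $2y\le\nu(y)\le2y+2$.

**Lemma 5.** (a) If $b\le1/(1+\nu(\alpha))$, there is a profile with exponent $\theta=(1-b)/\nu(\alpha)$.

(b) If $\alpha=1$ and $1/(1+e)\le b\le1/2$, there is a profile with exponent $\theta=b/(2-v_*)$, where $v_*=\ln\frac{1-b}b$.

*Proof:* (a) Take $\varphi(v)=1-b-\theta\nu(\alpha-v)$, which vanishes at $0$. The hypothesis says that $b\le\theta$. Thus $\varphi\le1-2b$ and $Z(\varphi)=1-b$ on $[0,\alpha]$. Equation (5) reduces to (12) with $y=\alpha-v$.

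(b) Here $v_*\in[0,1]$. Take
$$\varphi(v)=\begin{cases}(1-b)(1-e^{-v}),&0\le v\le v_*,\\ 1-2\theta(2-v),&v_*\le v\le1.\end{cases}$$
Both pieces are increasing and equal $1-2b$ at $v_*$. Since $\varphi(1)=1-2\theta\le1-b$, equation (5) becomes
$$\int_v^1\varphi(r)\,dr+vZ(\varphi(v))=\varphi(v)+\theta.$$
This holds at $v=1$. The derivatives of the two sides agree when $(1-vZ'(\varphi))\varphi'=Z(\varphi)-\varphi$. On the first piece this reads $\varphi'=1-b-\varphi$, and on the second it reads $(1-v/2)\,2\theta=\theta(2-v)$. Both identities hold. ∎

**Theorem 2 (Optimal Competitive Ratio).** Let Assumptions 1 and 2 hold, and define
$$\theta(b)=\begin{cases}\dfrac{1-b}{e},&0\le b\le\dfrac1{1+e},\\[2ex] \dfrac{b}{2-\ln\frac{1-b}{b}},&\dfrac1{1+e}\le b\le\dfrac12.\end{cases}$$

(a) If $A\le n$, then
$$\frac{R^{\theta(b)}}{C\ell^2}\le\rho_1^*\le C\ell^4R^{\theta(b)}.$$

(b) If $A\ge n$, then
$$\frac{R^{1/e}}{C\ell^2}\le\rho_1^*\le C\min\{\ell^4e^{A/n}R^{1/e},\ \ell R^{1/2}\}.$$

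(c) If $A\ge n\ell$, then
$$\frac{R^{1/2}}{C\ell}\le\rho_1^*\le C\ell R^{1/2}.$$

*Proof:* The inequality $\ln\frac{1-b}b\ge2(1-2b)$ shows that $\theta(b)\ge1/4$ on the second branch. On the first, $\theta(b)\ge1/(1+e)>1/4$. Lemma 5 supplies profiles with these exponents, so Proposition 1 gives all the upper bounds.

Proposition 2 gives the lower bound in (a). It also gives the one in (b) when $A\le n\ell/(12e^2)$. The remaining lower bounds are proved in Appendix B. ∎

If drift bounds may vanish, the horizon takes over the role of $R$.

**Corollary 1 (Bounded Drift).** Fix $q$, let $K=n$, and allow any $s\in[0,1]^n$. As $n\to\infty$, the infimum of the $\rho$ for which a causal scheduler with $K$ cycles guarantees $\mathbb EJ\le\rho(J^*(s)+1)$ is $n^{1/e}$, up to powers of $\ln n$.

*Proof:* Constants here depend on $q$. With $R=n$, Assumption 2 holds for large $n$, and $b=O(1/\ell)$. Theorem 2 gives the ratio $n^{1/e}$, up to powers of $\ell$, on $[1/n,1]^n$. On this set $J^*(s)\ge1/C$ by Lemma 1, which proves the lower bound.

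For the upper bound, run the scheduler on $\tilde s_t=\max\{s_t,1/n\}$, rescaled by $n$. It suffices to show $J^*(\tilde s)\le C\ell(J^*(s)+1)$. Let $x^*$ be optimal for $s$, and use the schedule $(1-1/\ell)x^*+A\mathbf 1/(n\ell)$. By Hölder's inequality in (1), its cost on $s$ is at most $J^*(s)^{1-1/\ell}(n^2)^{1/\ell}\le e^2(J^*(s)+1)$. Its cost on $\mathbf 1/n$ is at most $C\ell$, and $\tilde s\le s+\mathbf 1/n$. ∎

## V. Larger Budgets and Other Update Laws

Agents might try to compensate for their lack of foresight with more cycles, or with a better algorithm than gradient descent. This section quantifies both options.

### A. Enlarging the Budget

**Theorem 3 (Budget and Accuracy Tradeoff).** Fix $\alpha\ge1$ and let Assumptions 1 and 2 hold. Put $\theta=(1-b)/\nu(\alpha)$. If $b\le1/(1+\nu(\alpha))$ and $A\le\theta^2n\ell/12$, then
$$\frac{R^\theta}{C\ell^2}\le\rho_\alpha^*\le C\ell^4e^{A/n}R^\theta.$$
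In particular, for fixed $q$ and $K=\Theta(T)$, the optimal ratio is $R^{1/\nu(\alpha)}$ up to powers of $\ell$.

*Proof:* Combine Lemma 5(a) with Propositions 1 and 2. When $A=\Theta(n)$, we have $b=O(1/\ell)$, and both hypotheses hold for large $R$. ∎

### B. Changing the Update Law

Place $N=K+3$ agents, numbered $0,\dots,N-1$, on a path. Let $H$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $-q/2$. Consider
$$f(u,t)=\tfrac12(u-\hat u^t)^\top H(u-\hat u^t),\qquad u\in[-nR,nR]^N,\tag{13}$$
where $\hat u^{-1}=0$ and $\|\hat u^t-\hat u^{t-1}\|_2\le s_t$. This Hessian is strictly diagonally dominant, and a unit gradient step contracts the maximum norm by $q$. Gradient descent started at $0$ with a clairvoyant integer schedule therefore has total error at most $J^*(s)/q$.

We compare this with an arbitrary *local algorithm*. Its integer cycle counts come from a causal scheduler that uses at most $K$ cycles in expectation. A cycle is one simultaneous exchange of arbitrary messages between neighbors. At time $t$, agent $i$ knows $H$, the seed, $s_0,\dots,s_t$, its received messages, and the entire maps $\nabla_{u_i}f(\cdot,r)$ for $r\le t$. It may use any function of this information to estimate $\hat u^t_i$.

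**Theorem 4 (Lower Bound for Local Algorithms).** Let $\chi=\operatorname{arcosh}(1/q)$, and let the hypotheses of Theorem 3 hold with $\alpha=\chi/\ln(1/q)$. Suppose that, on every instance (13), a local algorithm gives agent $0$ an expected total absolute error of at most $\rho J^*(s)$. Then
$$\rho\ge\frac{R^{(1-b)/\nu(\alpha)}}{C\ell^3},$$
where $C$ depends only on $q$.

*Proof:* Use the sequence of Proposition 2 for this $\alpha$. Let $\kappa_i$ be the number of cycles in $W_i$, and put $\delta_i=\lfloor\mathbb E\kappa_i\rfloor+2\le N-1$. Markov's inequality gives $\Pr(\kappa_i<\delta_i)\ge1/\delta_i$.

Let $\zeta^i$ be $(1-q)$ times column $\delta_i$ of $H^{-1}$. Since $H\succeq(1-q)\,\mathrm{Id}$, we have $\|\zeta^i\|_2\le1$. Direct substitution shows that entry $k$ of column $0$ of $H^{-1}$ is
$$\frac2q\,\frac{\sinh((N-k)\chi)}{\sinh((N+1)\chi)}.$$
By symmetry of $H^{-1}$, it follows that $\zeta^i_0\ge e^{-\chi\delta_i}/C$.

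Draw independent uniform signs $\varepsilon_i$. At each step $t$ of burst $i$, move the minimizer by $\varepsilon_is_t\zeta^i$, and leave it fixed at all other steps. These minimizers stay in the box and respect the drift bounds.

Only the partial gradient of agent $\delta_i$ depends on $\varepsilon_i$, and only from the start of $W_i$. The event $\kappa_i<\delta_i$ is determined by the seed. On this event, agent $0$'s estimates in $W_i$ do not depend on $\varepsilon_i$. Yet reversing $\varepsilon_i$ changes $\hat u_0^t$ by $2B_i\zeta_0^i$ during at least $h/2$ steps of $W_i$. The expected error in that window thus satisfies
$$G_i\ge\frac{hB_i\zeta_0^i}{2\delta_i}\ge\frac{hB_i}{C\delta_i}e^{-y_i},\qquad y_i=\chi\,\mathbb E\kappa_i,$$
and $\sum_iy_i\le\chi K=\alpha A$.

Freezing the minimizer after $W_i$ gives an instance with drift bounds $s^{[\max W_i]}$ and the same history. Averaging its guarantee over the signs and using (11) gives $\sum_{k\le i}G_k\le\rho g_i$.

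Lemma 4 now applies as in Step 4 of Proposition 2. Apart from a constant, the only further loss is the geometric mean of the $\delta_i$. This is at most $K/M+2\le C\ell$, because $M>A/\ell$. ∎

## VI. Examples

### A. A Time-Varying Quadratic Program

The cost $J$ is a sum of error bounds, but the lower bounds in Theorems 2 and 3 also apply to actual errors of the gradient algorithm in [1]. Take two agents with objective of the form (13) and
$$H=\begin{pmatrix}1&-q\\-q&1\end{pmatrix},\qquad\hat u^t=\frac{s_0+\dots+s_t}{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$
Start at $0$ with unit stepsize. In each cycle, both agents compute once and then exchange values. Each cycle multiplies the error by exactly $q$, so under every integer schedule each agent's error after objective $t$ is $E_t/\sqrt2$.

### B. Comparison of Schedules

Fix $q$ and let $K=\Theta(T)$. Constant cycle counts, as considered in [1, Section V-A], have competitive ratio $\Omega(R/\ell)$. To see this, set $s_t=R$ at $\lfloor A/(2\ell)\rfloor$ times and $s_t=1$ elsewhere. Spending effort $\ell$ on each large drift and $A/2$ uniformly costs $O(n)$, while the constant schedule costs $\Omega(nR/\ell)$. The constant schedule's ratio is also $O(R)$, by Lemma 1.

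The table lists the resulting exponents of $R$ in this regime.

| Scheduler | Cycles | Exponent |
|---|---|---|
| Constant | $K$ | $1$ |
| Best causal | $K$ | $1/e\approx0.368$ |
| Best causal | $2K$ | $1/(e^2-e)\approx0.214$ |
| Best causal | $3K$ | $1/(e^3-2e^2+e/2)\approx0.150$ |

For $q=1/2$, the lower bound of Theorem 4 has exponent about $0.22$. That exponent tends to $1/e$ as $q\to0$.

## VII. Conclusions

For a fixed contraction factor and under Assumption 2, a causal scheduler can approach the optimal cycle allocation of [1] only to within a power of the drift range. The exponent is $1/4$ for scarce budgets, $1/e$ for budgets proportional to the horizon, and $1/2$ for abundant budgets.

Some questions remain open. When $A/(n\ell)$ is fixed in $(0,1)$, Algorithm 1 is nearly optimal, but we have only placed the exponent in $[1/e,1/2]$. The constants and powers of $\ell$ have not been optimized. Our upper bounds also do not cover contraction factors that vary with time, or drift bounds that agents must estimate for themselves.

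## References

[1] G. Behrendt and M. Hale, "Technical report: A totally asynchronous algorithm for tracking solutions to time-varying convex optimization problems," arXiv:2110.06705, 2021.

[2] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, "Computationally constrained first-order prediction-correction approach for time-varying convex optimization," arXiv:2610.38820, 2026.

[5] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," arXiv:1901.09161, 2019.

[6] Y. Mo, Q. Lin, M. Chen, and S.-Z. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005, 2021.

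[7] A. Bar-Noy, M. P. Johnson, and O. Liu, "Peak shaving through resource buffering," in *Workshop on Approximation and Online Algorithms*, 2008.

[8] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," arXiv:1411.7632, 2014.

[9] P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka, "Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss-Markov processes," arXiv:1603.04172, 2016.

[10] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *Journal of the ACM*, vol. 48, 2001.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *International Conference on Machine Learning*, 2017.

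## Appendix

### A. Proof of Lemma 1

For $s=\mathbf 1$, uniform effort gives $E_t\le1/(e^{A/n}-1)\le\tau$, so $J_0\le n\tau$. Conversely, every feasible schedule for $s=\mathbf 1$ satisfies
$$\sum_t\ln(1+1/E_t)=\sum_tx_t+\ln(1+E_T)\le A+m,$$
because $E_T\le n$. Jensen's inequality gives
$$n/J_0\le e^{(A+m)/n}-1\le e^2e^{A/n}/\tau.$$
The last inequality uses $e^{2/\tau}-1\le e^2/\tau$ when $A\le n$, and $m=n$ otherwise.

For the second claim, take an optimal schedule for $s$. Put $D_t=E_{t-1}+s_t$ and $S=\sum_ts_t$. For $t\ge1$,
$$\frac{s_t}{D_t}\le\ln\frac{D_t}{E_{t-1}}=x_t+\ln\frac{E_t}{E_{t-1}}.$$
Hence $\sum_ts_t/D_t\le1+A+\ln(E_T/s_0)\le3A$. By Cauchy–Schwarz,
$$S^2\le\Big(\sum_t\frac{s_t}{D_t}\Big)\Big(\sum_ts_tD_t\Big)\le3AR\,(J^*(s)+S).$$
Solving this quadratic inequality gives the claim. ∎

### B. Lower Bounds in Theorem 2 for Large Budgets

Suppose that $A\ge n$ and $a:=A/(n\ell)\ge1/(12e^2)$. Let $s_t=R$ for the first $M$ steps and $s_t=1$ afterward, where $M\le n$ is chosen below. For $1\le i\le M$, put
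$$\omega_i=\begin{cases}i/n-a,&i\le an,\\ 1-an/i,&i>an.\end{cases}$$
These numbers increase, lie in $[-a,1-a]$, and satisfy $\sum_t(\ln s_t^{[i-1]}-\ell\omega_i)_+=A$. The schedule
$$x_t=1+(1-n/A)\big(\ln s_t^{[i-1]}-\ell\omega_i\big)_+$$
therefore has total effort $A$. Since $\ln s_t^{[i-1]}-\ell\omega_i\le\ell(1+a)$, it gives $E_t\le E_{t-1}/e+e^{1/a}R^{\omega_i}$. Thus $J^*(s^{[i-1]})\le g_i:=CnR^{\omega_i}$.

For a $\rho$-competitive scheduler, let $G_i$ and $y_i$ be the expected error and effort at step $i-1$. Then $G_i\ge Re^{-y_i}$ and $\sum_{k\le i}G_k\le\rho g_i$. Lemma 4 gives
$$\rho\ge\frac M{Cn\ell}R^\vartheta,\qquad\vartheta=\frac1M\Big[\sum_{i=1}^M(1-\omega_i)-an\Big].$$

If $a\ge1$, take $M=n$. Then $\vartheta=1/2-1/(2n)$, which proves (c) because $n\ge\ell$.

If $a<1$ and $M\ge an$, comparison of the sum with an integral gives
$$\vartheta\ge\frac nM\Big(\frac{a^2}2+a\ln\frac M{an}\Big)-\frac1M.$$
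For $a<1/e$, take $M=\lceil ean\rceil\le n$ to get $\vartheta\ge1/e-2/M$. For $1/e\le a<1$, take $M=n$. The function $a^2/2+a\ln(1/a)$ has derivative $a-1-\ln a\ge0$ and exceeds $1/e$ at $a=1/e$, so $\vartheta\ge1/e-1/M$. In both cases $M\ge n/C$ and $M\ge\ell$, which completes the proof of (b). ∎
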